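# How Fast Can a Recommender Learn the Preferences It Is Changing?

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform learns about a user by recommending content, and the content in turn changes the user. For preferences that evolve by biased assimilation, Dean and Morgenstern (2022) showed that noiseless ratings locally determine the initial preference despite this drift.

We ask whether drift can make learning from noisy ratings *faster*, and by how much. A static preference in $d$ dimensions is learned with error of order $T^{-1/2}$ in $T$ rounds. With step sizes $\eta/(t+s)$, we show that the minimax error for the initial preference is of order $T^{-1/2-\eta/(d-1)}$. With a constant step size $\eta$, the error is exponentially small. For noise variance $\sigma^2$, accuracy $\varepsilon\to0$ requires
$$(d-1)\left(\frac1{\log(1+\eta)}+(d+2)\sigma^2\right)\log\frac1\varepsilon$$
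rounds. For $\eta\le1/2$, we attain this within a factor $1+O(\sqrt\eta)$, uniformly in $d$ and $\sigma$. The upper bounds allow every direction as an item, and suitable finite catalogs come arbitrarily close to the same exponents. For some other catalogs, consistent estimation is impossible.

## 1 Introduction

To judge whether a platform has manipulated someone, it helps to know what that person wanted at the outset. The available evidence consists of reactions to recommendations, and each recommendation alters the quantity being measured. It is natural to regard this as an obstacle, and to hope at best for the accuracy achievable with a user who never changes.

Under biased assimilation, much more is possible. Users move toward content they like and away from content they dislike. Two nearly identical users on opposite sides of indifference to an item are therefore pulled apart by it. A platform that keeps finding such items magnifies small differences in initial preference until they are visible through the noise.

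This magnification competes with measurement. A rating carries information only if the user is not exactly indifferent. But an item that provokes a reaction also entrenches the user, which works against the magnification in every direction. In this work we quantify this competition and derive the resulting rates of learning.

### 1.1 Our Contributions

We study adaptive estimation of the initial preference from noisy ratings, and show the following.

- **With constant step size, preferences can be learned exponentially fast.** We give a lower bound on the number of rounds for every catalog, and a policy whose leading constant matches it as $\eta\to0$ (Theorem 1). The policy learns one direction at a time.
- **Identifiability does not imply learnability.** For strictly self-aligned items and users, the total information in the ratings is finite under every policy (Proposition 8).
- **With decreasing step size, the minimax error is $T^{-1/2-\eta/(d-1)}$ up to constants** (Theorem 9).
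- **Catalogs that support non-manipulation also support the fastest learning.** If a finite catalog meets the eigenvector condition of Dean and Morgenstern for every user, it attains this optimal exponent.

## 2 Related Work

### 2.1 Preference Dynamics and Their Estimation

The update rule is due to Hązła et al. (2019), who studied polarization under common content; see also Gaitonde et al. (2021). Dean and Morgenstern (2022) introduced the personalized setting with the two step size regimes used here. Their local invertibility result is the closest predecessor of our work. It gives no statistical rate, and they leave noisy estimation open.

Carroll et al. (2022) infer initial preferences with learned user models in order to measure induced shifts. Sattar et al. (2026) review finite-sample learning and state estimation for bilinear systems. We are not aware of earlier minimax rates for the initial preference under biased assimilation.

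### 2.2 Instability as a Tool for Estimation

The idea of repeatedly magnifying the remaining error comes from communication with feedback (Horstein, 1963; Schalkwijk and Kailath, 1966; Shayevitz and Feder, 2011). Elia (2004) interprets such codes as the stabilization of an unstable linear system whose initial state is the message. Yuceel et al. (2026) use instability to localize a linear system exponentially fast from coarse measurements.

Our policies borrow this idea, but those results do not determine our rates. Here no encoder knows the message, and there is no additive control input. A single unit vector selects the measurement, the expansion and the correction at once. The resulting coupling between directions produces the term of order $\sigma^2d^2$. The capacity of the rating channel alone would give only $\sigma^2d$.

## 3 Setting

Let $d\ge2$ and $n=d-1$. A user has an unknown initial preference $p_0\in\mathcal S^{d-1}$. In round $t$, the platform selects $q_t$ from a catalog $Q\subseteq\mathcal S^{d-1}$ and observes
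$$y_t=x_t+w_t,\qquad x_t=q_t^\top p_t,$$
where the $w_t$ are independent $\mathcal N(0,\sigma^2)$ with $\sigma>0$. We call $x_t$ the *affinity*. The preference evolves by
$$p_t=\frac{\Phi_tp_0}{\|\Phi_tp_0\|},\qquad \Phi_0=I,\qquad \Phi_{t+1}=A_t\Phi_t,\qquad A_t=I+\eta_tq_tq_t^\top .$$
The step size is constant, $\eta_t=\eta$, or decreasing, $\eta_t=\eta/(t+s)$, where $\eta>0$ and $s\ge1$.

A *policy* knows $Q$, $\sigma$ and the step sizes. It selects items adaptively for at most $T$ rounds, possibly at random, and outputs a unit vector $\hat p$. Its error is $\|\hat p-p_0\|$.

We often use three elementary facts:
$$\|A_tv\|\ge\|v\|,\qquad \det\Phi_t=D_t:=\prod_{k<t}(1+\eta_k),\qquad \left\|\frac u{\|u\|}-\frac{u'}{\|u'\|}\right\|\le\frac{2\|u-u'\|}{\|u\|}.\tag{1}$$

In lower bounds the user is uniformly random: $p_0=z/\|z\|$ with $z\sim\mathcal N(0,I_d)$. We may then assume that the policy is deterministic and uses all $T$ rounds. The items, the matrices $\Phi_t$ and the output are functions of the ratings $y$, and we write $\pi(z,y)$ for the joint density.

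Unless stated otherwise, implicit constants may depend on $d,\eta,s,\sigma$ and on a fixed finite catalog.

## 4 Identification with Constant Step Size

Let $\tau(Q)$ be the infimum of all $\tau$ for which there are policies, using at most $\tau L$ rounds, with
$$\inf_{p_0}\Pr\big[\|\hat p-p_0\|\le e^{-L}\big]\to1\qquad\text{as }L\to\infty .$$
Write $\lambda=\log(1+\eta)$.

**Theorem 1.** *Let $\tau_\star=(d-1)\big(1/\lambda+(d+2)\sigma^2\big)$.*

*(a) Every catalog has $\tau(Q)\ge\tau_\star$. In fact, there is a constant $C$ such that if $\tau_\star L\ge T+CT^{2/3}$, every policy has error at most $e^{-L}$ on a uniformly random user with probability $o(1)$ as $T\to\infty$.*

*(b) There is a finite $\theta=\theta(\eta,\sigma)$ such that*
$$\tau(\mathcal S^{d-1})\le\bar\tau:=(d-1)\big(1/\lambda+\theta\,(d+2)\sigma^2\big).$$
*If $\eta\le1/2$, then $\theta\le1+C_0\sqrt\eta$ for an absolute constant $C_0$.*

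*(c) For every $\delta>0$, every sufficiently fine finite net $Q$ of the sphere has $\tau(Q)\le\bar\tau+\delta$.*

The formula can be read in terms of the *entrenchment* $a_t=\log\|\Phi_tp_0\|$. With $b=2\eta+\eta^2$,
$$a_{t+1}-a_t=c(x_t),\qquad c(x)=\tfrac12\log(1+bx^2),\qquad \lambda x^2\le c(x)\le\tfrac b2x^2\quad(|x|\le1).\tag{2}$$
The lower bound on $c$ is concavity in $x^2$.

Informally, a rating carries at most $x_t^2/2\sigma^2$ nats, so each nat costs at least
$$\rho:=2\lambda\sigma^2$$
in entrenchment. By the time $j$ directions have been learned, the entrenchment is $j\rho L$. The $j$th direction must then have been stretched by a factor $e^{L+j\rho L}$. The total logarithmic stretch available is $\log D_T=\lambda T$, and it must also cover the final entrenchment. This suggests
$$\lambda T\ge n\rho L+\sum_{j=1}^n(L+j\rho L)=\lambda\tau_\star L .$$
We now prove that this accounting holds for arbitrary policies, and that it is nearly achievable.

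### 4.1 Sensitivity to the Initial Preference

On $p_0^\perp$, define the quadratic form
$$H_t(v)=\min_{r\in\mathbb R}\|\Phi_t(v+rp_0)\|^2 .$$
The derivative of $p_0\mapsto p_t$ in direction $v$ has norm $e^{-a_t}H_t(v)^{1/2}$.

**Lemma 2.** *We have $I=H_0\preceq H_1\preceq\cdots$ and $\frac12\log\det H_t=\lambda t-a_t$. For $v\perp p_0$,*
$$e^{-a_t}\|\Phi_tv\|\le(1+\eta)\sum_{k\le t}e^{-a_k}H_k(v)^{1/2}.$$

*Proof.* Monotonicity follows from (1). In orthonormal bases starting with $p_0$ and $p_t$, the matrix $\Phi_t$ is block triangular. Its diagonal blocks are $e^{a_t}$ and a matrix with Gram form $H_t$, which gives the determinant.

Write $e^{-a_t}\Phi_tv=\alpha_tp_t+u_t$ with $u_t\perp p_t$. Then $\alpha_0=0$ and $\|u_t\|=e^{-a_t}H_t(v)^{1/2}$. At time $t+1$ this vector becomes $\alpha_tp_{t+1}+A_tu_t/\|A_tp_t\|$. Hence $|\alpha_{t+1}-\alpha_t|\le(1+\eta)\|u_t\|$, and summing gives the inequality. ∎

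### 4.2 A Lower Bound for Every Policy

Define
$$M_t=\sum_{k\le t}e^{-2a_k}\Phi_k^\top\Phi_k,\qquad \Delta=T^{2/3}.$$
Note that $M_t\succeq I$ and $p_0^\top M_tp_0=t+1$. The next two lemmas concern a uniformly random user as $T\to\infty$, and they hold uniformly over policies.

**Lemma 3.** *With probability $1-o(1)$, every $t\le T$ satisfies $\frac12\log\det M_t\le a_t/\rho+3\Delta$.*

**Lemma 4.** *Let $L\ge3\Delta$. The probability that $\|\hat p-p_0\|\le e^{-L}$ while $v^\top M_Tv\le e^{2L-6\Delta}$ for some unit $v\perp p_0$ is $o(1)$.*

The first lemma says that magnifying around the true user requires information, and hence entrenchment. The second says that an accurate estimate requires magnification in every direction, though not necessarily at the same time. Both are proved in Appendix A.1.

*Proof of Theorem 1(a).* The hypothesis gives $L\ge3\Delta$ for large $T$. Suppose that the error is at most $e^{-L}$ and that neither exceptional event above occurs. It suffices to deduce $T\ge\tau_\star L-O(\Delta)$.

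Put $N_t=\sum_{k\le t}e^{-2a_k}H_k$ and $N_{-1}=0$. Lemma 2 and Cauchy–Schwarz give
$$v^\top M_Tv\le(1+\eta)^2(T+1)^2N_T(v)\qquad(v\perp p_0).$$
By Lemma 4, $N_T\succeq2\kappa I$ for large $T$, where $\kappa=e^{2L-8\Delta}$. Also $I\preceq N_t\preceq M_t|_{p_0^\perp}$ for $t\ge0$. Since $M_t\succeq I$, eigenvalue interlacing gives $\det N_t\le\det M_t$.

For $1\le j\le n$, let $t_j\le T$ be the first time that $N_t$ has $j$ eigenvalues at least $\kappa$. Then $\det N_{t_j}\ge\kappa^j$, so Lemma 3 yields
$$a_{t_j}\ge j\rho L-O(\Delta).$$

There is a subspace of dimension $n-j+1$ on which $N_{t_j-1}\preceq\kappa I$. Since $a_t$ and $H_t$ are nondecreasing, on this subspace
$$\kappa I\preceq N_T-N_{t_j-1}\preceq(T+1)e^{-2a_{t_j}}H_T .$$
The $j$th smallest eigenvalue of $H_T$ is therefore at least $\exp(2L+2j\rho L-O(\Delta))$. Using $a_T\ge a_{t_n}$, we conclude that
$$\lambda T=a_T+\tfrac12\log\det H_T\ge n\rho L+\sum_{j=1}^n(L+j\rho L)-O(\Delta)=\lambda\tau_\star L-O(\Delta).\qquad∎$$

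### 4.3 Keeping a User Indifferent in the Plane

The upper bound is built from a routine for $d=2$ and $Q=\mathcal S^1$. The routine must tolerate small systematic errors. We call ratings *$\gamma$-biased* if $y_t=\bar x_t+w_t$, where $\bar x_t\in[-1,1]$ is determined before $w_t$ is drawn and $|\bar x_t-x_t|\le\gamma$.

Below, $\gamma>0$ is small and fixed. Constants in $O(\gamma T)$ and $O(\gamma L)$ do not depend on it. Probability bounds are uniform over $p_0$ and the biases.

In the plane, the logarithm of the magnification is $m_t=\lambda t-2a_t$. With $m_t^*=\max_{k\le t}m_k\ge0$, Lemma 2 gives
$$\|\Phi_t\|\le(2+\eta)(t+1)\,e^{a_t+m_t^*}.\tag{3}$$
Define
$$\bar\rho=\min\left\{b(\sigma^2+2),\ \frac{b^2\sigma^2}{2(\lambda-b^2\sigma^2)}\right\},\tag{4}$$
where the second entry is included only if $\eta\le1/2$ and $b^2\sigma^2<\lambda$.

**Lemma 5.** *For $d=2$ and $\gamma$-biased ratings, there is a policy such that, with probability $1-o(1)$ as $T\to\infty$,*
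$$a_t\le\bar\rho\,m_t^*+O(\gamma T)\qquad\text{for all }t\le T .$$

The policy recommends an item orthogonal to its current estimate of the user. The two entries in (4) come from two estimators, suited to large and small noise respectively. The proof is in Appendix A.2.

**Proposition 6.** *For $d=2$ and $\gamma$-biased ratings, there is a routine with the following guarantee, with probability $1-o(1)$ as $L\to\infty$. It stops at a time $t\le(1+2\bar\rho)L/\lambda+O(\gamma L)$. At that time $a_t\le\bar\rho L+O(\gamma L)$, and the singular values of $\Phi_t$ are*
$$e^{a_t+L+O(\gamma L)}\qquad\text{and}\qquad e^{a_t+O(\gamma L)}.$$

*Proof.* Run the policy of Lemma 5 with $T=\lceil(2+2\bar\rho)L/\lambda\rceil$.

To decide when to stop, we estimate $a_t$. The map $\psi\mapsto\mathbb E\,\psi(\cdot+w_0)$ preserves leading terms, so it is a bijection on polynomials. By the Weierstrass theorem, some polynomial $\psi$ satisfies $|\mathbb E\,\psi(x+w_0)-c(x)|\le\gamma$ on $[-1,1]$. Let $\tilde a_t=\sum_{k<t}\psi(y_k)$. Since $c$ is Lipschitz, Doob's inequality gives $\max_{t\le T}|\tilde a_t-a_t|=O(\gamma L)$ with probability $1-o(1)$.

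Stop at the first $t$ with $\lambda t-2\tilde a_t\ge L$, or at $T$ if there is none. The increments of $m_t$ are at most $\lambda$, so $m_t^*\le L+O(\gamma L)$ when we stop. Lemma 5 gives the bound on $a_t$, and $\lambda t=m_t+2a_t$ gives the bound on $t$. For small $\gamma$ this implies $t<T$. The stopping condition was therefore met, and $m_t\ge L-O(\gamma L)$.

The singular values have product $e^{\lambda t}=e^{2a_t+m_t}$, and the smaller is at most $e^{a_t}$. So the larger is at least $e^{a_t+m_t}$, and (3) bounds it from above. The product then determines the smaller one. ∎

### 4.4 Learning One Direction at a Time

In higher dimensions, each stage merges one new coordinate with everything learned so far. Let $\Phi$ denote the current transfer matrix. The constants $C_j$ are chosen in the proof.

> **Algorithm 1: Sequential Magnification**
>
> Draw a uniformly random orthonormal basis $e_0,\dots,e_n$. Set $u_0=v_0=e_0$ and $g_0=1$. For $j=0,\dots,n-1$:
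>
> 1. Recommend $u_j$ for $k=\lceil C_j\gamma L\rceil$ rounds. Set $g=e^{\lambda k}g_j$.
> 2. Recommend $e_{j+1}$ for $\lfloor(\log g)/\lambda\rfloor$ rounds.
> 3. Run the routine of Proposition 6 in the plane spanned by $u_j,e_{j+1}$. Let $P$ be the orthogonal projection onto this plane.
> 4. Let $g_{j+1}$ be the smaller nonzero singular value of $P\Phi$, with left and right singular vectors $u_{j+1},v_{j+1}$. Let $f_{j+1}$ be the top right singular vector.
>
> Recommend $u_n$ for $\lceil C_n\gamma L\rceil+\lceil\gamma L\rceil$ rounds. Output $v_n$ times the sign of the sum of the last $\lceil\gamma L\rceil$ ratings.

*Proof of Theorem 1(b).* For later use, we allow the ratings to be $\gamma/2$-biased. With probability $1-o(1)$, $|e_0^\top p_0|\ge1/L$.

Let $V_j=\operatorname{span}(e_0,\dots,e_j)$. After $j$ stages, $u_j$ and all items used so far lie in $V_j$. We show inductively that $f_1,\dots,f_j,v_j$ is an orthonormal basis of $V_j$, that $\Phi^\top u_j=g_jv_j$, and that with probability $1-o(1)$,
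$$|f_i^\top p_0|\le e^{-L+O(\gamma L)}\ \ (i\le j),\qquad \|\Phi p_0\|\le g_je^{O(\gamma L)},\qquad \log g_j\le j\bar\rho L+O(\gamma L).\tag{5}$$
This is clear for $j=0$. Assume it for $j$. For small $\gamma$ and large $L$, expanding $e_0$ in the basis shows that $|v_j^\top p_0|\ge1/(2L)$. Hence $|u_j^\top\Phi p_0|\ge g_j/(2L)$.

Step 1 multiplies the $u_j$ component of $\Phi p_0$ by $e^{\lambda k}$ and fixes the rest. For $C_j$ large enough,
$$\|(I-P)\Phi p_0\|=o(\|P\Phi p_0\|).$$
Items in the plane fix the left side and cannot decrease the right side. Consequently, the ratings in step 3 are $\gamma$-biased ratings of the planar user $P\Phi p_0/\|P\Phi p_0\|$, who follows the planar dynamics exactly.

After step 2,
$$P\Phi=g\,u_jv_j^\top+g'e_{j+1}e_{j+1}^\top,\qquad e^{-\lambda}g\le g'\le g .$$
Step 3 multiplies this on the left by the routine's transfer matrix. Let $a\le\bar\rho L+O(\gamma L)$ be the planar entrenchment it creates. By Proposition 6, $P\Phi$ now has singular values
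$$ge^{a+L+O(\gamma L)}\qquad\text{and}\qquad g_{j+1}=ge^{a+O(\gamma L)} .$$
Its row space is $\operatorname{span}(v_j,e_{j+1})$, and $\|P\Phi p_0\|\le ge^a$. Therefore
$$|f_{j+1}^\top p_0|\le\frac{\|P\Phi p_0\|}{\|P\Phi\|}\le e^{-L+O(\gamma L)} .$$
The other two bounds in (5) follow from $\|\Phi p_0\|\le2ge^a$ and the formula for $g_{j+1}$. This completes the induction.

After $n$ stages, $p_0$ is within $e^{-L+O(\gamma L)}$ of $v_n$ or $-v_n$. As in step 1, recommending $u_n$ brings the affinity to $\operatorname{sgn}(v_n^\top p_0)+o(1)$. The output thus has the correct sign with probability $1-o(1)$.

The number of rounds is at most
$$\frac L\lambda\sum_{j=0}^{n-1}(j\bar\rho+1+2\bar\rho)+O(\gamma L)=\frac{nL}\lambda\Big(1+\frac{n+3}2\bar\rho\Big)+O(\gamma L).$$
We abort if this bound is exceeded. Rescaling $L$ and letting $\gamma\to0$ proves $\tau(\mathcal S^{d-1})\le\bar\tau$ with $\theta=\bar\rho/\rho$.

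Finally, let $\eta\le1/2$. Then $b^2/\lambda\le8\eta$, and $r:=b/(2\lambda)=1+O(\eta)$ with an absolute constant. If $\sigma^2\ge1/(16\sqrt\eta)$, the first entry of (4) gives $\theta\le r(1+32\sqrt\eta)$. Otherwise $b^2\sigma^2/\lambda\le\sqrt\eta/2$, and the second entry gives $\theta\le r^2/(1-\sqrt\eta/2)$. ∎

Simply rounding the items to a finite catalog would let errors accumulate. The next lemma, proved in Appendix A.3, lets us cancel them periodically.

**Lemma 7.** *There are an integer $\ell$ and a neighborhood $\mathcal U$ of $I$ in $\mathrm{SL}_d(\mathbb R)$ such that every element of $\mathcal U$ is a positive multiple of a product of $\ell$ matrices $I+\eta qq^\top$ with $\|q\|=1$.*

*Proof of Theorem 1(c).* Let $Q$ be an $\epsilon$-net. Simulate Algorithm 1, replacing each item by the nearest one in $Q$. Scale all matrices to determinant one, and write the actual transfer matrix as $E$ times the simulated one.

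After every $m$ simulated rounds, express $E^{-1}$ by Lemma 7. Recommend the $\ell$ rounded items of this product and discard their ratings. The new $E$ is the rounded product times the inverse of the exact product, so $E=I+O(\epsilon)$ with a constant independent of $m$.

During the next $m$ rounds, $E=I+O_m(\epsilon)$. For small $\epsilon$, the next correction is therefore possible, and the actual affinities are within $\gamma/2$ of the simulated ones. The preceding proof applies, with the number of rounds multiplied by at most $1+\ell/m$. Choose $\gamma$ small, then $m$ large, then $\epsilon$ small. ∎

### 4.5 Self-Aligned Items Erase the Initial Preference

Any spanning sequence of items makes $p_0$ locally identifiable without noise (Dean and Morgenstern, 2022). With noise, spanning is not enough. A strict form of their self-alignment condition rules out consistent estimation.

**Proposition 8.** *Let $Q$ be finite and span $\mathbb R^d$. Suppose that $q^\top q'$, $q^\top p_0$ and $q^\top p_0'$ are at least $\kappa>0$ for all $q,q'\in Q$. With constant step size, the Kullback–Leibler divergence between the observations under $p_0$ and $p_0'$ is bounded uniformly over policies and horizons.*

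In particular, the two users cannot be distinguished with vanishing error probabilities. The proof is a contraction argument in the spirit of Birkhoff (1957).

*Proof.* Fix any sequence of items. Each update adds a positive multiple of an item and renormalizes. By the triangle inequality, all affinities of both users remain in $[\kappa,1]$.

Consider the ratios $r_q=q^\top\Phi_tp_0/q^\top\Phi_tp_0'$, which start in $[\kappa,1/\kappa]$. Recommending $q'$ replaces each $r_q$ by a convex combination of $r_q$ and $r_{q'}$. The weight on $r_q$ is at most $(1+\eta\kappa^2)^{-1}$. Thus $\max_qr_q-\min_qr_q$ contracts by this factor in every round.

Since $Q$ spans, for any $q\in Q$,
$$\|\Phi_tp_0-r_q\Phi_tp_0'\|=O\big((1+\eta\kappa^2)^{-t}\big)\,\|\Phi_tp_0'\| .$$
By (1) and $r_q\ge\kappa$, the distance $\|p_t-p_t'\|$ decays geometrically. By the chain rule, the divergence is $\mathbb E\sum_t(q_t^\top(p_t-p_t'))^2/2\sigma^2=O(1)$. ∎

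## 5 Identification with Decreasing Step Size

Now let $\eta_t=\eta/(t+s)$, so that $\log D_t=\eta\log t+\text{const}+O(1/t)$.

**Definition 1.** A finite catalog is *rich* if every $v\in\mathcal S^{d-1}$ is the dominant eigenvector, with positive eigengap, of $\Sigma_v=\sum_{q\in Q}\alpha_qqq^\top$ for some probability weights $\alpha$.

The randomized stationarity policy of Dean and Morgenstern requires this condition if it is to serve every user. One example consists of the $d^2$ items $e_i$ and $(e_i\pm e_j)/\sqrt2$, $i<j$, for an orthonormal basis $(e_i)$. Their outer products span the symmetric matrices and sum to $dI$. Hence $I+\epsilon vv^\top$ is a positive combination of them for small $\epsilon$.

**Theorem 9.** *Fix $\delta\in(0,1)$ and let $r_T=T^{-1/2-\eta/(d-1)}$.*

*(a) There is $c_\delta>0$ such that, for every catalog and policy, a uniformly random user has error at most $c_\delta r_T$ with probability at most $\delta$.*

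*(b) If $Q=\mathcal S^{d-1}$, some policy has error at most $C_\delta r_T$ with probability at least $1-\delta$ for every $p_0$.*

*(c) If $Q$ is rich, then for every $\xi>0$ the same holds with error $C_{\delta,\xi}T^\xi r_T$.*

The gain over the static rate is of order $D_T^{1/(d-1)}$. Under a fixed recommendation, users collapse onto the recommended direction at rate $1/D_T$. The same quantity thus governs both mode collapse and the speed of learning.

### 5.1 A Lower Bound for Every Policy

*Proof of Theorem 9(a).* We adapt the van Trees argument (Gill and Levit, 1995), choosing the direction of differentiation after the ratings are seen. With $y$ held fixed,
$$\nabla_z\log\pi(z,y)=-z+\sigma^{-2}\sum_{t<T}w_t\Phi_t^\top\zeta_t,\qquad \zeta_t=\frac{q_t-x_tp_t}{\|\Phi_tz\|},\qquad\|\zeta_t\|\le\frac1{\|z\|}.$$
The sum equals $\Phi_T^\top X_T$, where $X_0=0$ and $X_{t+1}=A_t^{-1}(X_t+w_t\zeta_t)$. Since $A_t^{-1}$ is a contraction and $w_t$ is fresh noise,
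$$\mathbb E\big[\|X_T\|^2\mid z\big]\le T\sigma^2/\|z\|^2 .$$

All singular values of $\Phi_T$ are at least one, so the second smallest is at most $D_T^{1/n}$. Hence there is a unit vector $v=v(y)\perp\hat p$ with $\|\Phi_Tv\|\le D_T^{1/n}$. Since $\mathbb E\|z\|^{-1}<\infty$ for $d\ge2$,
$$\mathbb E\,|v^\top\nabla_z\log\pi|=O\big(1+\sqrt T D_T^{1/n}\big)=O(1/r_T).$$

Fix $y$. On each line parallel to $v$ that misses the origin, $\pi$ is smooth and vanishes at infinity. Its supremum on the line is at most $\frac12\int|\partial_v\pi|$. Integrating over lines and over $y$ gives, for all $r>0$,
$$\Pr[|v^\top z|\le r]\le r\,\mathbb E\,|v^\top\nabla_z\log\pi| .$$
If the error is at most $\varepsilon$ and $\|z\|\le R$, then $|v^\top z|\le R\varepsilon$. Therefore
$$\Pr[\|\hat p-p_0\|\le\varepsilon]\le d/R^2+O(R\varepsilon/r_T).$$
Take $R^2=2d/\delta$ and $\varepsilon=c_\delta r_T$ with $c_\delta$ small. ∎

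### 5.2 Probing and Stretching

The matching policy alternates between locating the user and stretching all directions orthogonal to the estimate. For a unit vector $v$ and $h>0$, the desired stretch is
$$S_h(v)=\exp\big(h(I-vv^\top)\big).$$

A *word* is a product $\prod_{i=1}^m\exp(h_iq_iq_i^\top)$ with $q_i\in Q$ and $h_i\ge0$. It has *length* $m$ and *cost* $\sum_ih_i$. We execute a factor by repeating $q_i$ until $\log D_t$ has increased by at least $h_i$. Starting from round $t$, a word of bounded length and cost is executed with error $O(1/t)$ in both the matrix and the cost.

**Lemma 10.** *Suppose that $Q$ is rich or is the whole sphere. There are constants $m_Q,c_Q$ such that, for all $v$ and $h$, some positive multiple of $S_h(v)$ is a word of length at most $m_Q$ and cost in $[nh,\,nh+c_Q]$. For the sphere, $c_Q=0$.*

For the sphere, use an orthonormal basis of $v^\perp$. For a rich catalog, Appendix B shows that every rotation can be produced at bounded cost, which reduces the claim to this case.

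*Proof of Theorem 9(b) and (c).* Fix $h>0$. Constants may now depend on $h$.

**Probing.** Fix $d$ linearly independent items, forming the rows of a matrix $B$. A probe of size $m$ at round $t$ recommends each of them $m$ times. For $m\le t$, all transfer matrices within the probe are $I+O(m/t)$.

The $d$ average affinities therefore equal $F(p_t)$, where $F$ is known and $F(p)-Bp$ is $O(m/t)$-Lipschitz on the sphere. There is a constant $c_1\le1/d$ such that $F$ is bi-Lipschitz, with uniform constants, whenever $m\le c_1t$. Least squares over the sphere then estimates $p_t$ with mean squared error $O(1/m)$.

**Epochs.** Play a fixed item until a large constant time $t_0$. Epoch $k$ starts at time $t_k$. It runs a probe of size $\lceil\sqrt{t_k}\rceil$, obtains an estimate $v_k$, and executes the word for $S_h(v_k)$. Thus
$$nh\le\log D_{t_{k+1}}-\log D_{t_k}\le nh+c_Q+O(t_k^{-1/2}).\tag{6}$$
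For large $t_0$, it follows that $t_{k+1}/t_k\in[R_1,R_2]$ for constants $R_2\ge R_1>1$.

By Markov's inequality, $\|v_k-p_{t_k}\|>t_k^{-1/5}$ has conditional probability $O(t_k^{-1/10})$. Choose $t_0$ so that, with probability $1-\delta/2$, this never happens.

Stop at the first $J$ with $t_J\ge T/(2R_2)$. For large $T$ we have $t_J\le T/2$, and small $T$ can be absorbed in the constant. A final probe of size $\lfloor c_1t_J\rfloor$ gives an estimate $u$ of $p_{t_J}$. Its error is $O_\delta(T^{-1/2})$ with probability $1-\delta/2$. Output the normalization of $\Phi_{t_J}^{-1}u$.

**Pulling back the error.** Up to a positive scalar, the transfer matrix of epoch $k$ is $S_h(v_k)+O(t_k^{-1/2})$. So $p_{t_{k+1}}$ is within $O(t_k^{-1/5})$ of $v_k$.

The map of the sphere induced by $S_h(v_k)^{-1}$ fixes $v_k$ and has derivative $e^{-h}I$ there. By smoothness, on the geodesic ball of radius $t_k^{-1/5}$ around $p_{t_{k+1}}$, the inverse of epoch $k$ has Lipschitz constant at most
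$$e^{-h}\big(1+O(t_k^{-1/5})\big).$$
This is less than one if $t_0$ is large.

For large $T$, the geodesic error of $u$ is below $t_J^{-1/5}$. Backward induction shows that the pulled-back estimate lies in each of these balls. Since $\sum_kt_k^{-1/5}$ is bounded, the final error is $O_\delta(T^{-1/2}e^{-Jh})$.

Summing (6) gives $J(nh+c_Q)\ge\eta\log T-O_\delta(1)$. The error is therefore
$$O_\delta\big(T^{-1/2-\eta h/(nh+c_Q)}\big).$$
Part (b) is the case $c_Q=0$. For part (c), take $h$ large. ∎

**Remark 1.** For $Q=\mathcal S^{d-1}$, the stretching items are orthogonal to $v_k$. On the event above, epoch $k$ moves the user by only $O(t_k^{-1/5})$, and the final probe moves the user by $O(c_1)$. The displacement after round $t_0$ can thus be made arbitrarily small without changing the rate. The gain comes from how far *other* users would have moved under the same recommendations.

## 6 Conclusion and Discussion

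Under biased assimilation, a user's susceptibility to influence is a statistical resource. It improves the exponent of the estimation error when step sizes decrease, and makes the error exponentially small when they are constant. Whether a platform can use this resource depends on its catalog. With decreasing step sizes, the richness that supports non-manipulation also permits learning with the optimal exponent.

The constants in Theorem 1 match as $\eta\to0$, uniformly in $d$ and $\sigma$. We have not determined the exact constant for fixed $\eta$ and $\sigma$. Our bounds are asymptotic in the accuracy, and we have not optimized their lower-order dependence on $d$ or the size of the nets.

The policies also rely on exact knowledge of the dynamics. It would be interesting to know how much of the gain survives when the step size must be learned, or when preferences have random fluctuations of their own.

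## A Proofs of Results in Section 4

### A.1 Information Bounds for Lemmas 3 and 4

The matrix $M_t$ depends on the user through $(a_k)$. We remove this dependence by discretization. Let $k'$ be the largest multiple of $\lceil\sqrt T\rceil$ not exceeding $k$. Call $\hat a_k=\lfloor a_{k'}\rfloor$, $k\le T$, the *profile* of the trajectory.

The increments of $a_k$ lie in $[0,\lambda]$. So $0\le a_k-\hat a_k=O(\sqrt T)=o(\Delta)$, and there are at most $(\lambda T+1)^{\sqrt T+1}=e^{o(\Delta)}$ profiles. For a fixed profile,
$$\hat M_t=\sum_{k\le t}e^{-2\hat a_k}\Phi_k^\top\Phi_k$$
depends only on the ratings. If the trajectory has this profile up to time $t$, then
$$M_t\preceq\hat M_t\preceq e^{o(\Delta)}M_t.\tag{7}$$

By Gaussian estimates and Doob's inequality, with probability $1-o(1)$,
$$1/T\le\|z\|\le T,\qquad\max_{t<T}|y_t|\le T,\qquad\max_{t\le T}\sum_{k<t}x_kw_k\le\sigma^2\Delta.\tag{8}$$

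*Proof of Lemma 3.* Fix $t$ and a profile. Let $\mathcal B$ be the event that the trajectory has this profile up to time $t$, that $\|z\|\le T$ and $\sum_{k<t}x_kw_k\le\sigma^2\Delta$, and that the claimed inequality fails at $t$. Writing $w_k=y_k-x_k$, we view $\mathcal B$ as a set of values of $(z,y_0,\dots,y_{t-1})$.

Let $\Pr_0$ be the law under which the policy receives pure $\mathcal N(0,\sigma^2)$ noise as ratings, independently of $z$. On $\mathcal B$, (2) gives
$$\log\frac{d\Pr}{d\Pr_0}=\sigma^{-2}\sum_{k<t}\Big(x_kw_k+\frac{x_k^2}2\Big)\le\Delta+\frac{\hat a_t}\rho+o(\Delta).$$
Also on $\mathcal B$, (7) gives
$$z^\top\hat M_tz\le e^{o(\Delta)},\qquad(\det\hat M_t)^{1/2}\ge e^{\hat a_t/\rho+3\Delta}.$$

Under $\Pr_0$, the vector $z$ is independent of $\hat M_t$ and has bounded density. The volume formula for an ellipsoid shows that $\Pr_0[\mathcal B]\le e^{-\hat a_t/\rho-3\Delta+o(\Delta)}$. Hence $\Pr[\mathcal B]\le e^{-2\Delta+o(\Delta)}$. A union bound over times and profiles, together with (8), finishes the proof. ∎

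*Proof of Lemma 4.* Fix a profile and ratings $y$ with $\max_t|y_t|\le T$. Let $\hat v$ minimize $v^\top\hat M_Tv$ over unit vectors orthogonal to $\hat p$. This vector does not depend on $z$.

Let $\mathcal E$ be the set of $z$ with $1/T\le\|z\|\le T$ that have this profile and for which the event of the lemma occurs. We bound its posterior probability by finding many disjoint translates of almost equal mass.

Take $z\in\mathcal E$ and a vector $v$ as in the lemma. The vector $v-\frac{\hat p^\top v}{\hat p^\top p_0}p_0$ is orthogonal to $\hat p$ and has norm at least one. Its $M_T$-norm is at most $e^{L-3\Delta}+\sqrt{T+1}$. By (7) and the minimality of $\hat v$,
$$e^{-a_t}\|\Phi_t\hat v\|\le e^{L-3\Delta+o(\Delta)}\qquad(t\le T).$$

Moreover, $|\hat v^\top z|\le Te^{-L}$ on $\mathcal E$. The translates $\mathcal E+3kTe^{-L}\hat v$, for integers $0\le k\le e^\Delta$, are therefore disjoint. Each translation moves $z$ by at most $3Te^{-2\Delta}$. By (1), it changes every affinity by at most $e^{-2\Delta+o(\Delta)}$.

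Since $\|z\|$ and the $|y_t|$ are at most $T$, the density $\pi(z,y)$ changes by a factor $1+o(1)$, uniformly. Thus $\Pr[z\in\mathcal E\mid y]\le2e^{-\Delta}$ for large $T$. Sum over profiles, integrate over $y$, and apply (8). ∎

### A.2 Tracking Policies for Lemma 5

Write $\mathbb E_t$ for expectation conditional on everything before $w_t$.

**First entry of (4).** We use exponential weights (Vovk, 1990). For a candidate $p\in\mathcal S^1$, let $x_k(p)=q_k^\top\Phi_kp/\|\Phi_kp\|$. With $\beta=1/(2\sigma^2+4)$, set
$$W_t(p)=\exp\Big(\beta\sum_{k<t}\big(2x_k(p)y_k-x_k(p)^2\big)\Big),\qquad Z_t=\int W_t(p)\,dp,$$
where $dp$ is the uniform probability measure. Recommend a unit vector $q_t$ orthogonal to $\int W_t(p)\frac{\Phi_tp}{\|\Phi_tp\|}\,dp$.

Let $u=2\beta x_t(p)\bar x_t$, so that $|u|\le1/2$. Since $1-2\beta\sigma^2=4\beta$,
$$\mathbb E_t\frac{W_{t+1}(p)}{W_t(p)}=e^{u-4\beta^2x_t(p)^2}\le e^{u-u^2}\le1+u .$$
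By the choice of $q_t$, the $W_t$-weighted average of $u$ is zero. So $Z_t$ is a nonnegative supermartingale with $Z_0=1$, and $\max_tZ_t\le T$ with probability at least $1-1/T$.

With probability $1-o(1)$, we also have $\max_k|y_k|\le T$ and, by Doob's inequality,
$$\log W_t(p_0)\ge\beta\sum_{k<t}x_k^2-O(\gamma T)\qquad(t\le T).$$
If $\|p-p_0\|\le e^{-m_t^*}T^{-4}$, then (1) and (3) give $|x_k(p)-x_k|=O(T^{-3})$ for all $k<t$. Hence $\log W_t(p)=\log W_t(p_0)+o(1)$ on this arc. Integrating over the arc,
$$\log T\ge\log Z_t\ge\beta\sum_{k<t}x_k^2-m_t^*-O(\gamma T).$$
By (2), $a_t\le\frac b{2\beta}m_t^*+O(\gamma T)=b(\sigma^2+2)m_t^*+O(\gamma T)$.

**Second entry of (4).** We use a first-order phase-locked loop, which is a circular analogue of the Schalkwijk–Kailath scheme. Let $K=b/(1+\eta)$, so that $K\le1$ when $\eta\le1/2$. Starting from $\mu_0=0$, play
$$q_t=(-\sin\mu_t,\cos\mu_t),\qquad\mu_{t+1}=\mu_t+Ky_t .$$

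Let $\phi_t$ be the angle of $p_t$ minus $\mu_t$, so that $x_t=\sin\phi_t$. The update turns $p_t$ through the angle
$$\arctan\frac{\eta\sin\phi_t\cos\phi_t}{1+\eta\sin^2\phi_t},$$
whose magnitude is at most $\eta|x_t|$. Therefore
$$\phi_{t+1}=\phi_t-\nu_tx_t-Kw_t-K(\bar x_t-x_t)$$
for some $\nu_t\in[K-\eta,K+\eta]$ determined by $\phi_t$.

Because $K\le1$, the minimum of $\nu-\nu^2/2$ on this interval is at the left endpoint, where it equals $K^2/(2b)$. Using $\cos(\phi-u)\ge\cos\phi+u\sin\phi-u^2/2$, and the fact that cosine is 1-Lipschitz,
$$\mathbb E_t\cos\phi_{t+1}\ge\cos\phi_t+\frac{K^2}{2b}\big(x_t^2-b\sigma^2\big)-K\gamma .$$

Sum this inequality and apply Doob's inequality to the bounded martingale differences of $\cos\phi_t$. With probability $1-o(1)$,
$$\sum_{k<t}x_k^2\le b\sigma^2t+O(\gamma T)\qquad(t\le T).$$
By (2) and $\lambda t=m_t+2a_t$,
$$a_t\le\frac{b^2\sigma^2}{2\lambda}(m_t+2a_t)+O(\gamma T).$$
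Rearranging and using $m_t\le m_t^*$ proves the claim. ∎

### A.3 Correction Words for Lemma 7

For any orthonormal basis, the product of the $d$ matrices $I+\eta qq^\top$ is $(1+\eta)I$. Let $u$ be the vector in the leftmost factor. Rotate only this vector toward a unit vector $v\perp u$. The derivative of the product is
$$\eta(uv^\top+vu^\top)\,(1+\eta)(I+\eta uu^\top)^{-1}=\eta\big((1+\eta)uv^\top+vu^\top\big).$$

We may exchange the roles of $u$ and $v$. Since $\eta>0$, the span of these derivatives contains every $uv^\top$ with $u\perp v$. It is therefore the space of all traceless matrices.

Choose $d^2-1$ of these one-parameter products with linearly independent derivatives. Multiply them and scale to determinant one. By the inverse function theorem, the resulting map covers a neighborhood of $I$ in $\mathrm{SL}_d(\mathbb R)$. This proves the lemma with $\ell=d(d^2-1)$. ∎

## B Proofs of Results in Section 5

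We use two published results.

- **Accessibility** (Krener, 1974). If $X_1,\dots,X_m$ generate the Lie algebra $\mathfrak{sl}_d(\mathbb R)$, then the semigroup generated by the matrices $\exp(hX_i)$, $h\ge0$, has nonempty interior in $\mathrm{SL}_d(\mathbb R)$.
- **Transitivity** (San Martin and Tonelli, 1995). A subsemigroup of $\mathrm{SL}_d(\mathbb R)$ that has nonempty interior and acts transitively on the lines of $\mathbb R^d$ is the whole group.

*Proof of Lemma 10.* Let $Q$ be rich, and let $\mathcal G$ be the semigroup of words scaled to determinant one.

**$\mathcal G$ has nonempty interior.** For every proper nonzero subspace $V$, some item lies in neither $V$ nor $V^\perp$. Otherwise every $\Sigma_v$ would preserve both subspaces. Its simple eigenvectors would then lie in $V\cup V^\perp$, contradicting richness.

Let $\mathfrak g$ be the Lie algebra generated by the matrices $qq^\top$, $q\in Q$. Suppose that it contains $u'u''^\top$ for all $u',u''\in V$, as it does when $V$ is the span of one item. If $V\ne\mathbb R^d$, take an item $q=u+w$ with $0\ne u\in V$ and $0\ne w\perp V$. The orthogonal projection $P$ onto $V$ is in $\mathfrak g$, and
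$$[P,qq^\top]=uw^\top-wu^\top,\qquad[P,[P,qq^\top]]=uw^\top+wu^\top .$$
So $\mathfrak g$ contains $uw^\top$ and $wu^\top$, and hence also $ww^\top$. Brackets with matrices supported on $V$ give $u'w^\top$ and $wu'^\top$ for all $u'\in V$. We may thus enlarge $V$ by $w$.

By induction, $\mathfrak g$ contains all matrices. The matrices $qq^\top-I/d$ therefore generate $\mathfrak{sl}_d(\mathbb R)$, and accessibility applies.

**$\mathcal G$ is the whole group.** Fix two lines $l,l'$. Since $\mathcal G$ has interior, the set of lines that it can map to $l'$ contains a nonempty open set $U$. Choose a unit vector $v$ whose span is in $U$.

The orbit $\mathcal Gl$ also has interior, so it contains a line not orthogonal to $v$. For large $h$, the matrix $\exp(h\Sigma_v)$ maps this line into $U$. By the Lie product formula, $\exp(h\Sigma_v)$ is a limit of words, so some word does the same. Thus $l'\in\mathcal Gl$, and the transitivity theorem gives $\mathcal G=\mathrm{SL}_d(\mathbb R)$.

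**Rotations have bounded cost.** Let $\mathcal G_m$ be the compact set of scaled words with length and cost at most $m$. These sets cover the group, so one of them has interior by Baire's theorem. Finitely many translates of this interior cover $\mathrm{SO}(d)$, and each translating element is itself a scaled word. Hence $\mathrm{SO}(d)\subseteq\mathcal G_m$ for some $m$.

Finally, fix $q\in Q$. Choose rotations $R_1,\dots,R_n$ that map $q$ to the vectors of an orthonormal basis of $v^\perp$. Then
$$S_h(v)=\prod_{i=1}^nR_i\exp(hqq^\top)R_i^{-1}.$$
Substituting words for the rotations gives length at most $n(2m+1)$ and cost between $nh$ and $nh+2nm$. ∎
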